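\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Lfit}{L_{\mathtt{fit}}}

\title{One-Sided Fits: Rashomon Envelopes Bound the Truth\\in Misspecified Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws forecast the loss of a large model from a parametric form that is at best approximate. Recent work certifies the range of forecasts made by all near-optimal fits, the Rashomon envelope, but the true loss can lie far outside this range. We prove that one edge of the envelope nevertheless bounds the truth. Suppose that resources are scaled in fixed proportion and the true curve is any positive mixture of power laws. Then the upper edge for a law with an irreducible-loss term lies above the true curve at every larger scale, and the lower edge for a law without one lies below it. This holds for the standard log-residual Huber loss, for every placement of the runs, and however badly the law is misspecified. The required tolerance does not depend on the true curve: with $d$ parameters, $N$ runs and Gaussian noise, it is $O(d\log^2N/N)$ times the loss due to noise. With enough terms and small noise, these bounds are within logarithmic factors of the best valid confidence bounds. The proofs rest on an exact convex relaxation. For the maximum-residual objective, it also yields certified fits and envelopes in time polynomial in $N$, $d$ and $\log(1/\epsilon)$. For the Huber objective, we show that the same fitting task is NP-hard.
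\end{abstract}

\section{Introduction}

Neural scaling laws predict the loss of a large training run from a ladder of smaller ones \citep{kaplan,hoffmann}. The usual procedure fits a floor plus a sum of power laws,
\[
L(x;\theta)=E+\sum_{i=1}^k A_ix_i^{-\alpha_i},
\]
by minimizing a Huber loss on log-residuals. \citet{source} showed that this procedure exhibits a Rashomon effect \citep{breiman}: fits of almost equal quality can disagree sharply at larger scales. They proposed reporting the envelope of all fits within a tolerance $\epsilon$ of the optimum, and gave branch-and-bound algorithms that certify it.

Such a certificate says what the near-optimal fits predict. A practitioner needs to know what the large run will achieve, and two obstacles separate these questions. The first is noise, which \citet{source} leave as an open problem and which leaves $\epsilon$ without a statistical meaning. The second is misspecification. Even in solvable models, the loss combines several power laws whose relative weight changes with scale \citep{paquette}. If the fitted form omits some of them, all near-optimal fits can be wrong together.

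We show that misspecification has a direction. When the truth is a mixture of power laws, a fitted law with a floor errs high beyond the ladder, and a fitted law without a floor errs low. One edge of each Rashomon envelope therefore has to absorb only the noise. Our contributions are as follows.

\begin{enumerate}
\item \textbf{Coverage under misspecification.} For ladders that scale resources in fixed proportion, one edge of the envelope is a finite-sample confidence bound for the true curve, simultaneously at all larger scales. We give the tolerance that achieves this and show that the bound is nearly optimal (Theorem~\ref{thm:main}). The upper bound also applies to compute-optimal frontiers (Lemma~\ref{lem:frontier}), and to least-squares fits of the multi-resource law on grids (Theorem~\ref{thm:grid}).
\item \textbf{An exact convex relaxation.} If some $d$-parameter law passes through a set of error bars, then the most extreme mixture through them, on the appropriate side, is itself a $d$-parameter law. The same law is extreme at every larger scale (Theorem~\ref{thm:box}).
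\item \textbf{A complexity separation between objectives.} Under the maximum log-residual, certified fits and envelopes for these ladders take time polynomial in $d$ and in the number of digits of accuracy. The bound for branch and bound is exponential in both. Under the Huber loss, no such fitting algorithm exists unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:compute}).
\end{enumerate}

\section{Background}

We first describe the fitting problem, and then the curves that may have generated the data.

\subsection{The Estimation Problem Along a Recipe}

\textbf{Ladder.} Except in Section~\ref{sec:multi}, resources grow along a ray $x_i=x_i^{\min}e^t$. This includes laws in a single variable, such as compute, and the Chinchilla law at a fixed number of tokens per parameter. We observe losses $y_n>0$ at arbitrary log-scales $0=t_1\le\dots\le t_N$, where $N\ge2$.

\textbf{Parametric forms.} Fix a largest exponent $a>0$. For $k\ge1$ define
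\[
\cH_{2k+1}=\Big\{E+\sum_{i=1}^kA_ie^{-\alpha_it}\Big\},\qquad
\cH_{2k}=\Big\{\sum_{i=1}^kA_ie^{-\alpha_it}\Big\},
\]
where $E,A_i\ge0$ and $\alpha_i\in[0,a]$. The subscript $d$ counts parameters. Thus $\cH_2$ is the pure power law, $\cH_3$ adds a floor, and $\cH_5$ is the Chinchilla law. Throughout,
\[
s=+1\ \text{ if $d$ is odd (with a floor)},\qquad s=-1\ \text{ if $d$ is even (without one)}.
\]

\textbf{Fitting loss.} Let $\rho$ be the Huber loss with parameter $\delta\in(0,\infty]$: it equals $z^2/2$ for $|z|\le\delta$, and $\delta(|z|-\delta/2)$ otherwise. The fitting loss and the Rashomon set are
\[
\Lfit(f)=\frac1N\sum_{n=1}^N\rho\big(\log f(t_n)-\log y_n\big),\qquad
\cS^d_\epsilon=\Big\{f\in\cH_d:\Lfit(f)\le\min_{\cH_d}\Lfit+\epsilon\Big\},
\]
with $\Lfit(0)=\infty$. The coefficients of $f$ sum to $f(0)$, so sublevel sets are compact in the parameters and the minimum exists. We write $U^d_\epsilon(t)$ for the maximum of $f(t)$ over $\cS^d_\epsilon$ when $d$ is odd, and for the minimum when $d$ is even. We call it the \textbf{safe edge} of the envelope.

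\subsection{The True Scaling Curve}

The data satisfy $\log y_n=\log F(t_n)+\xi_n$, where $F$ is the true curve and $\xi$ is noise. We do not assume that $F\in\cH_d$. Let
\[
\cM=\Big\{f_\mu(t)=\int_{[0,a]}e^{-\alpha t}\,d\mu(\alpha):\ \mu\text{ a finite nonnegative measure}\Big\}
\]
be the class of \textbf{mixtures} of power laws. It allows any number of terms. It also contains the restriction to a ray of interaction terms $x_1^{-\alpha}x_2^{-\beta}$ with $\alpha+\beta\le a$. A curve $F:[0,\infty)\to(0,\infty)$ is \textbf{$d$-admissible} if one of the following holds:
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $F\in\cM$;
\item $d=3$ and $-F'=e^\phi$, where $\phi$ is convex and $\phi(t)+at$ is nondecreasing;
\item $d=2$ and $F=e^\phi$, with $\phi$ as in (A2).
\end{enumerate}
The last two conditions make no reference to mixtures. They say that the local exponent of the marginal returns, or of the loss, is at most $a$ and does not grow with scale.

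\section{One-Sided Fits: The Direction of the Extrapolation Error}

\paragraph{A certified envelope can miss the truth.}
The opening example of \citet{source} has the certified envelope $[0.1202,0.2392]$ at $3\times10^{23}$ FLOPs. Their ground-truth formula gives
\[
2.4721\,\big(3\times10^{23}/(1.691\times10^{18})\big)^{-0.3310}\approx0.045
\]
at that scale. Every near-optimal fit is too high. That curve has a kink and is not a mixture, but mixtures behave in the same way. For example, $\frac12(2^{-t}+4^{-t})$ tends to zero, yet at $t=0,1,2$ it is fitted exactly by $\frac1{26}+\frac{25}{26}(\frac7{20})^t$.

\paragraph{The lower edge of a law with a floor cannot be trusted.}
We use Descartes' rule \citep[Part~V]{polya}: a nonzero sum $\sum_jb_je^{-\beta_jt}$, with the $\beta_j$ in increasing order, has at most as many real zeros, counted with multiplicity, as $(b_j)$ has sign changes. Zero entries are ignored in counting sign changes. In particular, two members of $\cH_d$ that agree at $d$ distinct scales are equal.

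Take a ladder with at least $2k+1$ distinct scales, and a law $f\in\cH_{2k+1}$ with positive coefficients and $k$ distinct positive exponents. Its values on the ladder determine its parameters up to order. By compactness, if the data are close enough to $f$ and $\epsilon$ is small enough, every member of $\cS^{2k+1}_\epsilon$ has floor at least $E/2$. Now replace $E$ by $Ee^{-\eta t}$ for small $\eta>0$. The resulting mixture is arbitrarily close to $f$ on the ladder and tends to zero. It leaves the envelope from below.

\paragraph{Errors on the other side are obstructed.}
For a finite positive sum of power laws $f$, let $j$ be its number of distinct exponents, not counting $0$ if $d$ is odd. Define its \textbf{order}
\begin{equation}\label{eq:order}
m(f)=2j+\mathbf 1\{d\text{ is odd}\}-\mathbf 1\{a\text{ is an exponent of }f\}.
\end{equation}
Then $f\in\cH_d$ if and only if $m(f)\le d$.

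\begin{lemma}[Forbidden sign pattern]\label{lem:sign}
Let $f\in\cH_d$, let $F$ be $d$-admissible or zero, and let $m\ge m(f)$. There are no points $\tau_0>\tau_1>\dots>\tau_m\ge0$ such that
\[
s(-1)^i\big(f(\tau_i)-F(\tau_i)\big)<0\qquad\text{for }i=0,\dots,m.
\]
In particular, $f-F$ changes sign at most $d$ times.
\end{lemma}

A law that uses up its crossings inside the ladder must therefore stay on side $s$ of the truth afterwards. This is the classical explanation for the one-sided error of Gaussian quadrature. A fit to noisy data need not cross the truth at all, however, so the lemma alone gives no guarantee for it. The next section supplies one for its Rashomon set.

\section{Coverage Guarantees for Sublevel Prediction Envelopes}

Let $\cG_d$ be the set of $h\in\R^N$ such that, for every $u\in\R$, the sequence $(h_n-u)_n$ has at most $d$ sign changes. Define
\begin{equation}\label{eq:tol}
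\epsilon_d(\xi)=\sup_{h\in\cG_d}\frac1N\sum_{n=1}^N\big[\rho(\xi_n)-\rho(\xi_n-h_n)\big].
\end{equation}
This measures how much a sequence with few oscillations can overfit pure noise. It does not involve $F$, and it is at most $\frac1N\sum_n\rho(\xi_n)$. Below, $\|g\|^2=\sum_ng(t_n)^2$, and $C,C_0,C_1\ge1$ denote absolute constants.

\begin{theorem}\label{thm:main}
Fix a ladder, an integer $d\ge2$, and a $d$-admissible true curve $F$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{One-sided coverage.} For every noise vector $\xi$ and every $\epsilon\ge\epsilon_d(\xi)$, some $f\in\cS^d_\epsilon$ satisfies
\[
s\big(f(t)-F(t)\big)\ge0\qquad\text{for all }t\ge t_N.
\]
Hence $U^d_\epsilon$ satisfies the same inequality. If $\xi=0$ and the ladder has at least $d$ distinct scales, every minimizer of $\Lfit$ over $\cH_d$ satisfies it.

\item \textbf{Calibrated tolerance.} Let the $\xi_n$ be independent $\mathcal N(0,\sigma^2)$, let $p\in(0,\frac12]$, and put $\ell=\log(2N/p)$. There is an event of probability at least $1-p$ on which, for all $d\ge2$,
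\[
\epsilon_d(\xi)\le\epsilon_d^*:=C_0\,\sigma\min\{\sigma,\delta\}\,\frac{d\,\ell^2}{N}.
\]

\item \textbf{Near-optimality.} In the setting of (b), let $F\in\cM$ and define
\[
\omega(t)=\max\big\{s(G(t)-F(t)):G\in\cM,\ \|\log G-\log F\|\le\sigma\big\}.
\]
If a statistic $\widehat U$ satisfies $\Pr_G[s(\widehat U-G(t))\ge0]\ge0.9$ for every nonzero $G\in\cM$, then
\[
\Pr\nolimits_F\big[s(\widehat U-F(t))\ge\omega(t)\big]\ge\tfrac12.
\]
Conversely, on the event in (b), for all $t\ge t_N$,
\[
0\le s\big(U^d_{\epsilon_d^*}(t)-F(t)\big)\le2\Lambda e^{\Lambda\sigma}\,\omega(t),\qquad
\Lambda=C_1\big(d\,\ell^2+\Delta_d^2/\sigma^2\big),
\]
where $\Delta_d=\min_{f\in\cH_d}\|\log f-\log F\|$. If $\sigma\le1$ and $d\ge2\lceil8at_N+\log(4N/\sigma)\rceil$, then $\Delta_d\le\sigma$ for every such $F$.
\end{enumerate}
\end{theorem}

The three parts can be read as follows.
\begin{enumerate}[label=(\alph*)]
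\item Fitting once with a floor and once without brackets any mixture at all larger scales. The fits themselves may be poor. Letting $t\to\infty$, the largest limiting loss in the Rashomon set of a law with a floor is an upper bound on the true irreducible loss.
\item The expected loss due to noise has order $\sigma\min\{\sigma,\delta\}$. A vanishing fraction of it suffices as a tolerance, with no allowance for misspecification. Since the event is common to all $d$, one may try several forms and report the tightest bounds.
\item Every valid method must leave a margin $\omega(t)$ with constant probability, because mixtures that far away cannot be told apart from the truth. For small noise and enough terms, the safe edge exceeds this margin by a factor polylogarithmic in $N$, $1/p$, $1/\sigma$ and the ratio $e^{t_N}$ of the largest scale to the smallest. The comparison holds at each ladder, target and true curve.
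\end{enumerate}

We next give the structural result behind the theorem, and then its consequences for several resources and for computation. Proofs not given here are in Appendix~\ref{app:proofs}.

\subsection{The Extremal Law of a Box}

A \textbf{box} $B$ is a finite set of constraints $l_n\le f(t_n)\le u_n$. We write $f\in B$ if $f$ satisfies them. Consider the convex program
\begin{equation}\label{eq:lp}
\max\big\{s\,f(T):\ f\in\cM,\ f\in B\big\},\qquad T=t_N+1.
\end{equation}
It places no restriction on the number of terms. Even so, it has a $d$-parameter solution whenever a $d$-parameter law is feasible.

\begin{theorem}[Extremal law]\label{thm:box}
If a box $B$ contains a member of $\cH_d$, then it contains a law $f^*\in\cH_d$ such that
\[
s\big(f^*(t)-F(t)\big)\ge0\qquad\text{for every $d$-admissible $F\in B$ and every }t\ge t_N.
\]
\end{theorem}

Since $\cH_d\subseteq\cH_{d+1}$, the theorem applies on both sides. Once a $d$-parameter law passes through the error bars, one more parameter produces the entire envelope of $\cM$ beyond the ladder. Further terms cannot widen it.

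A sublevel set of the Huber loss is not a box. To prove coverage, we apply the theorem to the box spanned by the best fit and the unknown truth.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\hat f$ minimize $\Lfit$ over $\cH_d$. Let the $n$th interval of $B$ have endpoints $\hat f(t_n)$ and $F(t_n)$. Theorem~\ref{thm:box} gives $f^*\in\cH_d$ in $B$ with $s(f^*-F)\ge0$ on $[t_N,\infty)$. It remains to bound its fitting loss. Put
\[
b_n=\log\frac{f^*(t_n)}{F(t_n)},\qquad h_n=\log\frac{\hat f(t_n)}{f^*(t_n)}.
\]
Because $f^*\in B$, we have $b_nh_n\ge0$. Convexity of $\rho$ therefore gives
\[
\rho(b_n+h_n-\xi_n)-\rho(b_n-\xi_n)\ \ge\ \rho(h_n-\xi_n)-\rho(-\xi_n).
\]
The misspecification $b_n$ is absent from the right side. Averaging, and using that $\rho$ is even,
\begin{equation}\label{eq:excess}
\Lfit(f^*)-\Lfit(\hat f)\le\frac1N\sum_n\big[\rho(\xi_n)-\rho(\xi_n-h_n)\big].
\end{equation}
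The sign of $h_n-u$ is that of $(\hat f-e^uf^*)(t_n)$, and $e^uf^*$ is a mixture. So $h\in\cG_d$ by Lemma~\ref{lem:sign}, and $f^*\in\cS^d_\epsilon$.

If $\xi=0$, then $\rho(b_n)\le\rho(b_n+h_n)$, strictly unless $h_n=0$. Optimality of $\hat f$ forces $h=0$. With $d$ distinct scales, this gives $\hat f=f^*$.
\end{proof}

\paragraph{Choosing the tolerance.} For any specified noise distribution, including a dependent or heteroscedastic one, the $(1-p)$-quantile of \eqref{eq:tol} gives coverage $1-p$. By \eqref{eq:excess}, the supremum may be restricted to log-ratios of two members of $\cH_d$, which can only lower the tolerance.

\subsection{Several Resources}\label{sec:multi}

\paragraph{Compute-optimal frontiers.} An IsoFLOP ladder is often summarized by the best loss at each budget. The optimal allocation need not follow a ray, but Theorem~\ref{thm:main}(a,b) still applies to two- and three-parameter laws in compute.

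\begin{lemma}[Frontiers are admissible]\label{lem:frontier}
If $F_1,F_2\in\cM$ are nonconstant, then $F(t)=\min_{r\in\R}\{F_1(r)+F_2(t-r)\}$ is both $2$-admissible and $3$-admissible.
\end{lemma}

\paragraph{Grids.} Now let $r=(r_1,\dots,r_k)$ be the log-resources. Place one run at each of the $N$ points of a grid $X_1\times\dots\times X_k$, with $\min X_i=0$. Fit the full law $E+\sum_iA_ie^{-\alpha_ir_i}$ by mean squared error in the untransformed loss, the objective used by \citet{czech} and \citet{kricheli}.

\begin{theorem}[Coverage on grids]\label{thm:grid}
Let $F(r)=\sum_iF_i(r_i)$ with each $F_i$ $3$-admissible. Let the data be $y=F+\xi$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma\ge0$. For $p\in(0,\frac12]$, with probability at least $1-p$, some law whose mean squared error is within
\[
Ck^2\sigma^2\log^2(2kN/p)/N
\]
of the minimum is at least $F(r)$ at every $r$ with $r_i\ge\max X_i$ for all $i$.
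\end{theorem}

Some condition on the ladder and target is necessary. Take noise-free runs at five scales on the diagonal $r_1=r_2$, and let $F=1+e^{-\alpha r_1}+e^{-\beta r_1}$ with $0<\alpha<\beta\le a$. Each exact fit assigns one of the two terms to $r_2$. It therefore lies below $F$ whenever $r_2>r_1$.

\subsection{Computing Fits and Envelopes}

We return to ladders on a ray. The sublevel sets of the maximum log-residual
\[
L_{\max}(f)=\max_n|\log f(t_n)-\log y_n|
\]
are boxes, so \eqref{eq:lp} can replace the nonconvex search. An approximate solution of \eqref{eq:lp} need not be sparse, but we show that its mass concentrates on a few very short intervals. This leads to the following procedure, where $k=\lfloor d/2\rfloor$ and the accuracies $\gamma,w$ are set in Appendix~\ref{app:alg}.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1:} \textsc{BoxFit}$(B,d,\eta)$
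\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item Widen each constraint by $\eta/2$ and solve \eqref{eq:lp} to accuracy $\gamma$, obtaining a finitely supported measure $\mu$. If no feasible measure is found, report \emph{empty}.
\item Cover as much mass of $\mu$ as possible with $k$ intervals of length $w$, together with $[0,w]$ if $d$ is odd. If the uncovered mass exceeds $\eta/4$, report \emph{empty}.
\item Move each covered atom to the left endpoint of its interval, discard the other atoms, and return the resulting law.
\end{enumerate}
\end{minipage}}
\medskip

In the next theorem, inputs are rational and $t^*\ge0$ is a target log-scale. \emph{Polynomial time} means polynomial in $d$, in $a(1+t_N+t^*)$, and in the bit length of the input. The dependence on a tolerance $\eta$ is thus through $\log(1/\eta)$.

\begin{theorem}\label{thm:compute}\leavevmode
\begin{enumerate}[label=(\alph*)]
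\item \textbf{Maximum residual.} Let $\cS^d_\epsilon$ be defined using $L_{\max}$. For $\epsilon,\eta\in(0,1]$, a deterministic polynomial-time algorithm returns a member of $\cS^d_\eta$ and a number $\overline L$ with
\[
\max_{f\in\cS^d_\epsilon}f(t^*)\le\overline L\le\max_{f\in\cS^d_{\epsilon+\eta}}f(t^*),
\]
as well as the corresponding lower endpoint.
\item \textbf{Huber loss.} Fix $a\ge1$ and $\delta\in(0,1]$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given the data, $k$ and $\eta$, returns a law in $\cH_{2k+1}$ whose loss $\Lfit$ is within $\eta$ of the minimum.
\end{enumerate}
\end{theorem}

\paragraph{Runtime.} The guarantees in (a) have the same form as those of \citet[Theorem~1(a,c)]{source}, whose iteration bound is $O(\eta^{-d})$. Part (a) needs no separation between exponents or between scales. Part (b) shows that the change of objective is necessary for an algorithm of this kind.

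\subsection{Limitations and Future Work}

\paragraph{Shape of the true curve.} Admissibility excludes a later acceleration of returns, as in some broken scaling laws \citep{caballero}. Data from the ladder cannot rule out such a change beyond it.

\paragraph{General ladders.} We cover rays, compute-optimal frontiers and least-squares fits on grids. We do not prove coverage for five-parameter Huber fits on other two-dimensional designs, such as the four empirical ladders as they are fitted by \citet{source}. Characterizing the designs that have a safe edge is open.

\paragraph{Constants and computation.} We have not optimized constants or logarithmic factors. With a few dozen runs, a quantile of \eqref{eq:tol} is preferable to the formula for $\epsilon^*_d$. Our runtime bound uses the ellipsoid method. The hardness result uses growing $k$ and exponentially small tolerances, so it does not exclude fast Huber fits with few parameters.

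\section{Related Work}

\paragraph{Reliability of scaling laws.} \citet{source} introduced certified Rashomon envelopes for scaling laws, and raised the questions of noise, choice of objective and complexity that we address. \citet{kricheli} analyze the conditioning of fits on rays and grids by linearization. \citet{lourie} find that estimated floors vary widely between samples. The closest result on the direction of the error is due to \citet{ignatov}. He derives from complete monotonicity a pointwise upper bound on the floor, attained by the three-parameter law, and shows that floorless curves can produce large fitted floors. That bound concerns the exact curve. Theorem~\ref{thm:main} concerns forecasts from noisy fits, for any number of terms.

\paragraph{Moment problems and exponential sums.} Our zero counting comes from the Chebyshev--Markov--Krein theory \citep{karlin,krein}, in which extremal measures with prescribed moments give one-sided bounds. \citet{krein} also treat moments confined to a parallelepiped, the closest antecedent of Theorem~\ref{thm:box}. We need the order of the extremal law to be controlled by the sparsest feasible law, however many constraints there are, and we do not know a source for that form. Noise-free approximation of completely monotone functions by exponential sums is studied by \citet{kammler76,kammler79} and \citet{braess}. The case $\xi=0$ of Theorem~\ref{thm:main}(a) is a discrete relative of their interpolation results. \citet{brown} determine the worst-case stability of extrapolating such functions from an interval, and also study the extremal perturbations of a given function.

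\paragraph{The Rashomon effect and inference.} \citet{fisher} use empirical Rashomon sets to cover properties of the best models in a class. Classical inference under misspecification likewise targets the best approximation in the class \citep{white}. Our target is the true curve, outside both the class and the range of the data. \citet{donoho} studies other problems in which inference is possible from only one side. The benchmark $\omega$ is a local modulus of continuity, as used by \citet{cai}.

\paragraph{Convex methods for sparse fitting.} The taut string minimizes the number of local extremes subject to tube constraints \citep{davies}, in analogy with Theorem~\ref{thm:box}. In super-resolution, nonnegativity forces feasible measures to be close to a sparse one \citep{eftekhari}. Here an optimal measure is exactly sparse, for error bars of any size. Uniform approximations by exponential sums are usually computed by Remez iterations \citep{hackbusch}, and we know of no earlier polynomial-time guarantee for arbitrary data. Replacing exponentials by polynomials in a semi-infinite program appears in \citet{dumitrescu}.

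\section{Conclusion}

The two edges of a Rashomon envelope carry different information. For a law with a floor, fitted along a recipe, the upper edge bounds every mixture of power laws that could plausibly have produced the data, while the lower edge can be too high by an arbitrary factor. Removing the floor gives the missing lower bound. Both bounds come from the usual fitting loss, with a tolerance set by the noise. They turn a description of disagreement among fits into a guarantee about the curve being forecast.

\appendix
\section{Proofs for Coverage and Computation}\label{app:proofs}

\subsection{Proof of the extremal law theorem}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
A longer forbidden pattern contains a shorter one, so take $m=m(f)$ and suppose that the pattern occurs.

\emph{Mixtures, including zero.} Finitely many strict inequalities survive a fine discretization of the mixing measure, so we may take $F$ to be a finite sum. For small $\eta>0$, the function $g=\eta e^t+s(f-F)$ has the same signs as $s(f-F)$ at the $\tau_i$. It is negative at $\tau_0$ and positive for large $t$, so it has at least $m+1$ zeros.

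List the coefficients of $g$ by increasing decay rate, starting with $\eta$. If $d$ is odd, the positive coefficients are among $\eta$, the constant term that follows it, and the $j$ other terms of $f$. The first two together account for at most one sign change. Each of the others accounts for at most two, or one if its exponent is $a$. If $d$ is even, the negative coefficients are among the $j$ terms of $f$, and the same count applies to each of them. In both cases there are at most $m$ sign changes. This contradicts Descartes' rule.

\emph{Case (A3).} The case $f=0$ is immediate. If $f=Ae^{-\alpha t}$ with $A>0$, then $F-f$ has the sign of $\phi(t)+\alpha t-\log A$. This function is convex, so it cannot take the signs $-,+,-$ from left to right, which is the pattern for $m=2$. If $\alpha=a$ it is nondecreasing, so it cannot take the signs $+,-$, which is the pattern for $m=1$.

\emph{Case (A2).} If $f$ is constant, then $m=1$ and $f-F$ is increasing, which excludes the pattern. Otherwise $f=E+Ae^{-\alpha t}$ with $A\alpha>0$, and $(f-F)'$ has the sign of $\phi(t)+\alpha t-\log(A\alpha)$. By the mean value theorem, the pattern forces this function to take the signs $-,+,-$ if $\alpha<a$, and $+,-$ if $\alpha=a$. Both were just excluded.

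Finally, $d+2$ points with alternating signs would contain a forbidden pattern with $m=d$.
\end{proof}

\begin{lemma}[Dual certificate]\label{lem:dual}
Let the $t_n$ be distinct, and let some $f_1\in\cH_d$ satisfy all constraints of $B$ strictly. Then \eqref{eq:lp} has a maximizer $f^*$, with value $V$, and there is $c\in\R^N$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The function $q(\alpha)=\sum_nc_ne^{\alpha(T-t_n)}-s$ is nonnegative on $[0,a]$, and every $f_\mu\in B$ satisfies $\int q(\alpha)e^{-\alpha T}d\mu\le V-sf_\mu(T)$.
\item The sequence $(c_1,\dots,c_N,-s)$ has at most $d$ sign changes.
\item We have $f^*\in\cH_d$. Moreover, $s(f^*-F)\ge0$ on $[t_N,\infty)$ for every $d$-admissible $F$ that satisfies all constraints strictly.
\end{enumerate}
\end{lemma}

\begin{proof}
Feasible measures have mass $f_\mu(0)\le u_1$, so a maximizer $f^*=f_{\mu^*}$ exists by weak compactness. A convex program with finitely many inequality constraints, a finite value and a strictly feasible point has Lagrange multipliers satisfying complementary slackness \citep[\S8.3]{luenberger}. Let $c_n$ be the multiplier of the upper constraint at $t_n$ minus that of the lower one. Then
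\begin{equation}\label{eq:slack}
c_n>0\Rightarrow f^*(t_n)=u_n,\qquad c_n<0\Rightarrow f^*(t_n)=l_n.
\end{equation}
The Lagrangian is
\[
\sum_n(c_n^+u_n-c_n^-l_n)-\int q(\alpha)e^{-\alpha T}d\mu,
\]
and its supremum over nonnegative measures is $V$. Hence $q\ge0$ on $[0,a]$ and the first sum equals $V$. On feasible measures the Lagrangian is at least $sf_\mu(T)$, which proves (i).

If (ii) fails, there are indices $n_0>\dots>n_d$ with $s(-1)^ic_{n_i}>0$. By \eqref{eq:slack}, $f_1-f^*$ has the sign of $-c_n$ at $t_n$ whenever $c_n\ne0$. Thus $s(-1)^i(f_1-f^*)(t_{n_i})<0$ for all $i$, contradicting Lemma~\ref{lem:sign}.

By (i), $\mu^*$ is supported on zeros of $q$, so $f^*$ is a finite sum. We claim that $q$ has at least $m=m(f^*)$ real zeros, with multiplicity. Each exponent of $f^*$ in $(0,a)$ is a zero of even multiplicity, and an exponent at $a$ is a zero. Also $q(\alpha)\to-s$ as $\alpha\to-\infty$. If $d$ is odd, this limit is negative and $q(0)\ge0$, so there is a zero in $(-\infty,0]$. If $d$ is even, $q$ is positive near $-\infty$ and just to the right of $0$. The number of zeros in $(-\infty,0]$ is then even, and is at least two if $0$ is an exponent. Comparing with \eqref{eq:order} proves the claim.

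By Descartes' rule, $(c,-s)$ has at least $m$ sign changes. Part (ii) gives $m\le d$, so $f^*\in\cH_d$. There are also indices $n_1>\dots>n_m$ with $s(-1)^ic_{n_i}<0$. For $F$ as in (iii), \eqref{eq:slack} gives $s(-1)^i(f^*-F)(t_{n_i})<0$ for $i=1,\dots,m$. A point $\tau_0>t_N$ with $s(f^*-F)(\tau_0)<0$ would complete a forbidden pattern. Continuity covers $t=t_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Intersect the constraints at equal scales, and widen all constraints by $\eta>0$. Lemma~\ref{lem:dual} gives a law in $\cH_d$ that lies in the widened box and satisfies the required inequality for every $d$-admissible $F\in B$. Its parameters stay bounded as $\eta\to0$. Any subsequential limit is the desired $f^*$.
\end{proof}

\subsection{Proof of calibration and near-optimality}

Put $\kappa=\min\{\sigma,\delta\}$ and $R(u)=\mathbb E[\rho(u-\xi_1)-\rho(\xi_1)]$. This function is even and convex, with $R(0)=0$ and $R''(u)=\Pr[|u-\xi_1|\le\delta]$. The Gaussian density gives $R''\le\kappa/\sigma$ everywhere and $R''\ge\kappa/(10\sigma)$ on $[-\sigma,\sigma]$. Hence, for $z\ge0$,
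\begin{equation}\label{eq:R}
R'(\sigma z)\ge\frac\kappa{10}\min\{z,1\},\qquad
\frac{\kappa\sigma}{20}\min\{z^2,z\}\le R(\sigma z)\le\frac{\kappa\sigma}2z^2.
\end{equation}

\begin{lemma}[Uniform noise bound]\label{lem:noise}
With probability at least $1-p$, for all $d\ge2$ and all $h\in\cG_d$,
\[
\Big|\sum_n\big[\rho(h_n-\xi_n)-\rho(\xi_n)-R(h_n)\big]\Big|\le\frac12\sum_nR(h_n)+C_0\,d\,\sigma\kappa\ell^2.
\]
\end{lemma}

\begin{proof}
Let $\psi=\rho'$ and $X_n(u)=\psi(u-\xi_n)-R'(u)$. For $u>0$, with $I$ ranging over nonempty intervals of indices, put
\[
Z(u)=\max_I\Big(\Big|\sum_{n\in I}X_n(u)\Big|-\frac{|I|}2R'(u)\Big)_+,\qquad
W(u)=\max_I\frac1{\sqrt{|I|}}\Big|\sum_{n\in I}X_n(u)\Big|.
\]
The terms with $h_n>0$ sum to $\int_0^\infty\sum_{n:h_n>u}X_n(u)\,du$. For all but finitely many $u$, the set $\{n:h_n>u\}$ is a union of at most $d$ intervals. The absolute value of the integral is therefore at most
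\[
\frac12\sum_{n:h_n>0}R(h_n)+d\int_0^\infty Z(u)\,du.
\]
The terms with $h_n<0$ are handled in the same way after replacing $(h,\xi)$ by $(-h,-\xi)$. It remains to bound $\int Z$.

The variable $\psi(u-\xi_n)$ is bounded by $\delta$ and is a $1$-Lipschitz function of a Gaussian. So $X_n(u)$ is centered and sub-Gaussian with parameter $\kappa$. There are at most $N^2$ intervals, and $\ell\ge\max\{2,\log N\}$. The sub-Gaussian moment bound thus gives $\|W(u)\|_{L^{2\ell}}\le C\kappa\sqrt\ell$. Also,
\[
Z(u)\le\min\big\{\sqrt N\,W(u),\ W(u)^2/(2R'(u))\big\}.
\]
Let $u_0=16\sigma\sqrt\ell$. Use the first bound below $\sigma/\sqrt N$, and the second with \eqref{eq:R} above it. Minkowski's inequality gives
\[
\Big\|\int_0^{u_0}Z\Big\|_{L^\ell}\le C\sigma\kappa\big(\sqrt\ell+\ell\log N+\ell^{3/2}\big)\le3C\sigma\kappa\ell^2.
\]
By Markov's inequality, the integral exceeds $e$ times this bound with probability at most $e^{-\ell}\le p/4$.

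With probability at least $1-2Ne^{-2\ell}\ge1-p/2$, we have $|\xi_n|\le u_0/8$ for all $n$. For $u\ge u_0$, this gives $\psi(u-\xi_n)/\psi(u)\in[\frac78,\frac98]$. We also have $R'(u)/\psi(u)\in[0.8,1]$. The upper bound follows from $R''\le1$ and $R'\le\delta$. For the lower bound, write $R'(u)=\mathbb E\,\frac12[\psi(u+|\xi_1|)+\psi(u-|\xi_1|)]$. The integrand is nonnegative, and is at least $\frac78\psi(u)$ with probability above $0.95$. It follows that $|X_n(u)|\le R'(u)/2$, so $Z(u)=0$ for $u\ge u_0$. The total failure probability for the two signs is at most $p/4+p/4+p/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b,c)]
Take the event of Lemma~\ref{lem:noise}. Part (b) follows because $R\ge0$.

For the lower bound in (c), let $G$ attain $\omega(t)$; it exists by weak compactness. Under $F$ and $G$, the log-observations are Gaussian with covariance $\sigma^2I$ and means at distance at most $\sigma$. Their total variation distance is below $0.39$. The event $s(\widehat U-G(t))\ge0$ therefore has probability above $\frac12$ under $F$, as claimed.

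For the upper bound, let $f\in\cS^d_{\epsilon_d^*}$ and let $f^\circ$ attain $\Delta_d$. On the ladder, put $h=\log(f/F)$ and $h^\circ=\log(f^\circ/F)$. Both lie in $\cG_d$ by Lemma~\ref{lem:sign}. Apply Lemma~\ref{lem:noise} to both sides of $\Lfit(f)\le\Lfit(f^\circ)+\epsilon^*_d$ to obtain
\[
\sum_nR(h_n)\le3\sum_nR(h^\circ_n)+6N\epsilon^*_d.
\]
By \eqref{eq:R}, $\sum_n\min\{h_n^2/\sigma^2,|h_n|/\sigma\}\le\Lambda/2$ when $C_1$ is large enough. Separating the entries below and above $\sigma$ gives $\|h\|\le\sigma(\sqrt{\Lambda/2}+\Lambda/2)\le\Lambda\sigma$.

Let $\lambda=(2\Lambda e^{\Lambda\sigma})^{-1}$ and $G=(1-\lambda)F+\lambda f\in\cM$. Since $G\ge F/2$,
\[
|\log G(t_n)-\log F(t_n)|\le2\lambda|e^{h_n}-1|\le|h_n|/\Lambda.
\]
So $G$ is feasible in the definition of $\omega$, and $\lambda s(f(t)-F(t))\le\omega(t)$. This is the upper bound. Nonnegativity follows from (a) and (b).

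Finally, let $J=\lceil8at_N+\log(4N/\sigma)\rceil$. By Carath\'eodory's theorem for cones, a nonnegative measure with at most $J$ atoms in $[0,a]$ has the same moments of orders $0,\dots,J-1$ as the measure of $F$. It defines a law $f\in\cH_{2J}$. Taylor's theorem and $F(t)\ge e^{-at}F(0)$ give, on $[0,t_N]$,
\[
|f/F-1|\le2e^{at_N}(at_N)^J/J!\le2e^{at_N-J}\le\sigma/(2N).
\]
Hence $\Delta_d\le\sigma$ for all $d\ge2J$.
\end{proof}

\subsection{Proofs for several resources}

\begin{proof}[Proof of Lemma~\ref{lem:frontier}]
Each $\phi_i=\log(-F_i')$ is a convex, decreasing, $a$-Lipschitz bijection of $\R$. At the minimizing $r$, the numbers $\phi_1(r)$ and $\phi_2(t-r)$ have a common value $\phi(t)$, and $-F'(t)=e^{\phi(t)}$. Thus $\phi^{-1}=\phi_1^{-1}+\phi_2^{-1}$. The inverse of a decreasing convex function is decreasing and convex. So $\phi$ is convex, and it is also $a$-Lipschitz. This is (A2). Next,
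\[
F(t)=F(\infty)+\int_0^\infty e^{\phi(t+u)}du.
\]
Sums and integrals preserve log-convexity, so $F$ is log-convex. The formula also shows that $e^{at}F(t)$ is nondecreasing. This is (A3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
In this proof, bars, inner products and norms refer to averages over the grid. Let $\gamma$ be the supremum of $2\langle\xi,h\rangle-\|h\|^2$ over all $i$ and all functions $h$ of $r_i$ that lie in $\cG_3$ when the runs are sorted by $r_i$. Constants are allowed, so $\bar\xi^2\le\gamma$. By Theorem~\ref{thm:main}(b) with $\delta=\infty$ and a union bound, $\gamma\le6C_0\sigma^2\log^2(2kN/p)/N$ with probability at least $1-p$.

Let $\zeta_i(r_i)$ be the average of $\xi-\bar\xi$ over the other coordinates. Define
\[
\mathcal V_i=\{c+Ae^{-\alpha r_i}-F_i(r_i):c\in\R,\ A\ge0,\ \alpha\in[0,a]\},\qquad
Q_i=\inf_{v\in\mathcal V_i}\|v-\zeta_i\|^2.
\]
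Every law can be written as $F+\sum_iv_i$ with $v_i\in\mathcal V_i$. Centered functions of different coordinates are orthogonal on a grid, so its mean squared error is
\begin{equation}\label{eq:anova}
Q_0+\Big(\sum_i\bar v_i-\bar\xi\Big)^2+\sum_i\|v_i-\bar v_i-\zeta_i\|^2,
\end{equation}
where $Q_0$ depends only on $\xi$. The minimum is therefore at least $Q_0+\sum_{i\ge1}Q_i$.

Fix $\eta>0$ and choose $\hat v_i\in\mathcal V_i$ with $\|\hat v_i-\zeta_i\|^2\le Q_i+\eta$. For a large constant $M$, the curve $F_i+M$ is $3$-admissible and $F_i+\hat v_i+M\in\cH_3$. Apply Theorem~\ref{thm:box} to the box they span on $X_i$. We obtain $v_i\in\mathcal V_i$ that lies between $0$ and $\hat v_i$ on $X_i$, and is nonnegative on $[\max X_i,\infty)$. The difference $h=\hat v_i-v_i$ lies in $\cG_3$ by Descartes' rule, and $\langle v_i,h\rangle\ge0$. Since $\langle\zeta_i,h\rangle=\langle\xi,h-\bar h\rangle$,
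\[
\bar v_i^2+\|v_i-\bar v_i-\zeta_i\|^2=\|v_i-\zeta_i\|^2\le\|\hat v_i-\zeta_i\|^2+2\langle\zeta_i,h\rangle-\|h\|^2\le Q_i+\eta+\gamma.
\]
The second term on the left is at least $Q_i$, so $\bar v_i^2\le\gamma+\eta$.

Each $F_i+v_i$ has a nonnegative limit at infinity. Hence $F+\sum_iv_i$ is a law with a nonnegative floor. It dominates $F$ on the required set. By \eqref{eq:anova}, its error is within $(k+(k+1)^2)(\gamma+\eta)$ of the minimum. Let $\eta\to0$ and use compactness of the sublevel sets.
\end{proof}

\subsection{Proof of polynomial-time certification}\label{app:alg}

\begin{lemma}\label{lem:boxfit}
For $\eta\in(0,1]$, \textsc{BoxFit} can be implemented in polynomial time. It either returns a member of $\cH_d$ that violates each constraint by at most $\eta$, or correctly reports that $B$ contains no member of $\cH_d$.
\end{lemma}

\begin{proof}
Intersect the constraints at equal scales, and write $B_r$ for $B$ widened by $r$. Set
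\[
M=1+|u_1|,\qquad w=\frac{\eta}{4MT},\qquad\lambda=\frac12\tanh\Big(\frac w{2N}\Big)^N.
\]
Choose a rational $0<\gamma\le\lambda\eta e^{-aT}/4$ of polynomial bit length, and put $\beta=\gamma\eta/(6M)$.

\emph{Implementation.} Replace each $e^{-\alpha t}$, for $t\in\{t_1,\dots,t_N,T\}$, by a Taylor polynomial in $\alpha$. Replace $[0,a]$ by a uniform rational grid. For measures of mass at most $M$, a polynomial degree and a mesh of polynomial bit length make the error of each replacement at most $\beta/2$. We solve the resulting rational linear program with the box $B_{\eta/2-\beta}$. The polynomial for $t_1=0$ is exactly $1$, so every feasible measure has mass at most $M$ and its true curve lies in $B_{\eta/2}$.

The dual program has $2N$ variables. Separating over its constraints means minimizing a rational univariate polynomial on the grid. This takes polynomial time: isolate the roots of the derivative, and test the adjacent grid points and the endpoints. For a rational polyhedron whose inequalities have polynomial bit length, a polynomial-time separation oracle yields exact primal and dual optima, or a report that none exist, in polynomial time \citep[Theorem~6.4.9 and Lemma~6.5.15]{gls}. We thus obtain an optimal $\mu$ with polynomially many atoms, or learn that the program is infeasible.

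Step~2 is a dynamic program over the sorted atoms, since each free interval may start at an atom. Step~3 changes each $f(t_n)$ by at most $\eta/4+MwT=\eta/2$. Any returned law therefore lies in $B_\eta$.

\emph{The algorithm does not wrongly report empty.} Suppose that $f_1\in\cH_d$ lies in $B$. Apply Lemma~\ref{lem:dual} to $B_{\eta/2}$. With $\vartheta=4\beta/\eta$, the mixture $(1-\vartheta)f^*+\vartheta f_1$ lies in $B_{\eta/2-2\beta}$, so its rounding to the grid is feasible. The computed $\mu$ therefore exists and satisfies $sf_\mu(T)\ge V-\vartheta M-2\beta\ge V-\gamma$. By Lemma~\ref{lem:dual}(i),
\[
\mu\{q\ge\lambda\}\le\gamma e^{aT}/\lambda\le\eta/4.
\]
It suffices to cover $\{q<\lambda\}\cap[0,a]$ by the intervals allowed in Step~2.

The coefficients of $q-\lambda$ have the same signs as those of $q$, so it has at most $d$ real zeros, with multiplicity. Every finite endpoint of a component of $\{q<\lambda\}\subseteq\R$ is a zero, and a shared endpoint is a multiple zero. If $d=2k$, then $q(-\infty)=1>\lambda$, so there are at most $k$ components. If $d=2k+1$, one component is unbounded on the left and there are at most $k$ others. The former meets $[0,a]$, if at all, in an interval starting at $0$.

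Finally, suppose that $0\le q\le\lambda$ on an interval of length $w$. Let $S$ be the shift by $g=w/N$. Apply $\prod_n(S-e^{g(T-t_n)})$ to $q$ at the left endpoint of the interval. This annihilates every term except the constant $-s$, so
\[
\prod_n\big(e^{g(T-t_n)}-1\big)\le\lambda\prod_n\big(e^{g(T-t_n)}+1\big).
\]
Since $T-t_n\ge1$, we get $\lambda\ge\tanh(g/2)^N$, contrary to its definition. Each component therefore meets $[0,a]$ in an interval of length at most $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}(a)]
The constant law $1$ shows that the optimum $L^*$ is at most $\max_n|\log y_n|$. Every law satisfies $e^{-at}f(0)\le f(t)\le f(0)$. All relevant predictions therefore have polynomially bounded logarithms. So we can round boxes outward to rationals and call \textsc{BoxFit} with polynomially many bits, while keeping the total error in each log-prediction below $\eta/8$.

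Bisect on $\tau$ with the box $|\log f(t_n)-\log y_n|\le\tau$. Keep a lower value that is zero or was reported empty, and an upper value for which a law is known. Stop when they differ by at most $\eta/8$. This gives a law $\hat f$ and a number $\hat\tau$ with $L_{\max}(\hat f)\le\hat\tau\le L^*+\eta/4$.

Next take $\tau=\hat\tau+\epsilon$ and add the constraint $v\le f(t^*)\le2y_1e^\tau$. Bisect on $\log v$, starting with $v$ between $\hat f(t^*)$ and $2y_1e^\tau$. We obtain a value $\overline L$ for which the box contains no member of $\cH_d$, and a law $f\in\cS^d_{\epsilon+\eta/2}$ with $f(t^*)\ge e^{-\eta/2}\overline L$. The first fact gives the left inequality of the theorem. The law $e^{\eta/2}f\in\cS^d_{\epsilon+\eta}$ gives the right one. The lower endpoint is symmetric.
\end{proof}

\subsection{Proof of hardness for the Huber loss}

\begin{proof}[Proof of Theorem~\ref{thm:compute}(b)]
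We reduce from the NP-complete problem \textsc{Partition}: given positive integers $w_1,\dots,w_k$, decide whether $\sum_i\varsigma_iw_i=0$ for some signs $\varsigma_i$. Here $O(\cdot)$ hides factors that are at most exponential in a fixed polynomial of the input length and are independent of a parameter $\theta$. We take $\theta$ to be a sufficiently small power of two, of polynomial bit length.

\emph{The instance.} Put $\zeta=\theta^6$, $\chi=\theta^{24}$, and
\[
z_i=\frac12+\frac i{4k},\qquad\Pi_i=\prod_{j\ne i}(z_i-z_j),\qquad e_i=\frac{\theta w_i}{\Pi_i},
\]
\[
V(z)=z\prod_{i=1}^k\big((z-z_i)^2-e_i^2\big)^2=\sum_{j=1}^{4k+1}v_jz^j,\qquad
f_0(t)=1+\zeta\sum_{i=1}^k\frac{z_i^t}{1-z_i}.
\]
The observations $(t,y)$ are the \emph{anchors} $(j,f_0(j))$ for $0\le j\le k+1$, and the \emph{probes} $(j,4)$ and $(j-\chi v_j,\frac14)$ for $1\le j\le4k+1$. The probes will confine each $e^{-\alpha_i}$ to the vicinity of $z_i\pm e_i$. The anchors will force the chosen signs to balance.

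\emph{The loss of a law.} Write $f=E+\sum_iA_iu_i^t$ with $u_i\in[e^{-a},1]$. Let $\nu$ have mass $A_i(1-u_i)/\zeta$ at each $u_i$, and let $\nu_0$ have unit mass at each $z_i$. With $g(z)=\log(1/z)/(1-z)\in[1,a+1]$ and $g(1)=1$,
\begin{equation}\label{eq:moments}
f(j)-f(j+1)=\zeta\int z^j\,d\nu,\qquad -f'(t)=\zeta\int z^tg(z)\,d\nu.
\end{equation}
Let $b=(4k+1)(2\delta\log4-\delta^2)$. Since $\rho(x)\ge\pm\delta x-\delta^2/2$, the summed loss on the probes is at least
\begin{equation}\label{eq:probes}
b+\delta\sum_j\big[\log f(j-\chi v_j)-\log f(j)\big],
\end{equation}
with equality if $|\log f|\le\frac13$ at all probes. Every nonzero law has $|(\log f)'|\le a$ and $|(\log f)''|\le a^2$, so \eqref{eq:probes} is $b+O(\chi)$.

Suppose that $N\Lfit(f)\le b+\chi$, or that $f$ matches the anchors exactly. In either case its anchor residuals are $O(\sqrt\chi)$, and \eqref{eq:moments} gives
\begin{equation}\label{eq:match}
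\int z^j\,d\nu=\int z^j\,d\nu_0+O(\theta^6)\qquad(0\le j\le k).
\end{equation}
In particular $\nu$ has mass $O(1)$, so $f=1+O(\zeta)$ on $[0,4k+2]$. Then \eqref{eq:probes} is the exact probe loss. Expanding it to first order gives
\begin{equation}\label{eq:total}
N\Lfit(f)=b+(\text{summed anchor loss})+\delta\chi\zeta\Big(\int Vg\,d\nu+O(\theta^6)\Big).
\end{equation}
We also use that, if $u_i=z_i+O(\theta)$ for all $i$, then $P(z)=\prod_i(z-u_i)$ satisfies
\begin{equation}\label{eq:P}
\int P\,d\nu_0=-\sum_i(u_i-z_i)\Pi_i+O(\theta^2).
\end{equation}

\emph{A partition gives a small loss.} Set $u_i=z_i+\varsigma_ie_i$, so that \eqref{eq:P} is $O(\theta^2)$. The integral is affine in $u_1$ with slope $-\Pi_1+O(\theta)$. Moving $u_1$ by $O(\theta^2)$ therefore makes it vanish. Give $u_i$ the mass $\int P_i\,d\nu_0=1+O(\theta)$, where the $P_i$ are the Lagrange basis polynomials of the nodes $u_i$. Then $\nu$ and $\nu_0$ agree on polynomials of degree below $k$ and on $P$, hence on all moments up to order $k$. Choose $E=1+O(\zeta)$ so that $f(0)=f_0(0)$. By \eqref{eq:moments}, $f$ matches all anchors. Moreover $V(u_1)=O(\theta^6)$ and $V(u_i)=0$ for $i>1$. So \eqref{eq:total} gives $N\Lfit(f)\le b+\chi\zeta\,O(\theta^6)$.

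\emph{A small loss gives a partition.} Suppose that $N\Lfit(f)\le b+\chi\zeta\theta^5$. By \eqref{eq:total}, $\int V\,d\nu=O(\theta^5)$. Outside the disjoint intervals $I_i=[z_i-\sqrt\theta,z_i+\sqrt\theta]$ we have $1/V=O(\theta^{-2})$ on $[e^{-a},1]$, so $\nu$ has mass $O(\theta^3)$ there. Applying \eqref{eq:match} to the Lagrange basis of the $z_i$ gives $\nu(I_i)=1+O(\sqrt\theta)$. There are at most $k$ atoms, so each $I_i$ contains exactly one, which we label $u_i$.

Now $V(u_i)=O(\theta^5)$ gives $(u_i-z_i)^2-e_i^2=O(\theta^{5/2})$. Since $|e_i|\ge\theta$, there are signs $\varsigma_i$ with $u_i=z_i+\varsigma_ie_i+O(\theta^{3/2})$. By \eqref{eq:match} and \eqref{eq:P},
\[
0=\int P\,d\nu=-\theta\sum_i\varsigma_iw_i+O(\theta^{3/2}).
\]
The integer $\sum_i\varsigma_iw_i$ is therefore zero.

Take $\eta=\chi\zeta\theta^5/(2N)$, which has polynomial bit length. If a partition exists, every $\eta$-minimizer has $N\Lfit\le b+\chi\zeta\theta^5$, and its exponents reveal a partition, which can be checked directly. A polynomial-time fitting algorithm would thus decide \textsc{Partition}.
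\end{proof}

\end{document}
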